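# Frustration Barriers in Markets With Indivisible Buying Rights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tradable buying rights let poorer buyers of a scarce good finance later purchases by selling entitlements they cannot afford to use. Loebl, Jedličková and Černý bound the resulting *frustration*, the unmet fraction of an entitlement, by $1/2$ when the right and the good have equal prices. We ask how far this bound can be lowered for myopic buyers with fixed incomes, fixed entitlements of at least $N$ indivisible items, and non-binding claims. When a budget consists of income plus the previous round's proceeds, we construct buyers without income for whom (i) no sequence of common prices keeps all frustrations below $1/2$, and (ii) no such sequence brings all long-run average frustrations below $(\ln\ln N+1-o(1))/\ln N$. Both bounds are attained asymptotically when a large buyer fixes the sum of the two prices, a setting where divisible items would allow arbitrarily small frustration. If proceeds instead raise budgets permanently, as those authors assume, we show that (iii) at equal clearing prices the worst-case frustration in round $\tau$ is $1/\tau$, up to an additive $3/\sqrt N$.

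**Keywords:** buying rights, rationing, indivisible goods, repeated markets, lower bounds

## 1 Introduction

During a prolonged shortage, an authority may know who ought to receive a resource and yet be unable to deliver it. Buying rights offer an indirect remedy [1, 2]. In every round the authority hands out entitlements, and each purchased item must be covered by one. A buyer who cannot pay for a full ration sells the unused entitlements and spends the proceeds later.

The known guarantees for this mechanism feature the constant $1/2$ [1, 2, 4]. They are derived for outcomes in which a right costs exactly as much as an item of the resource. Market clearing does not force this equality, because rights and items are demanded in pairs and supplied in equal numbers. It is therefore tempting to make rights more expensive.

Consider a buyer without income, and let a right cost $a$ times as much as an item. Selling a fraction $f$ of the ration today pays for a fraction $af$ tomorrow. The unmet fraction thus follows the map $f\mapsto\max\{0,1-af\}$. Its fixed point $1/(1+a)$ can be made arbitrarily small, but it is unstable as soon as it lies below $1/2$.

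Instability alone proves little, since the authority can change prices in every round and may know the entire future. Indeed, with divisible items it can put all buyers exactly on their fixed points (Remark 1). We show that with indivisible items, rounding drives buyers apart in a way that no choice of prices corrects. Although one item is at most a $1/N$ fraction of a ration, the average loss it causes is of order $\ln\ln N/\ln N$.

### 1.1 Preliminaries

We follow the terminology of [1]. A *Crisis* is a sequence of *Markets* in which indivisible *Good* and *Right* are traded for divisible *Money*. A *Couple* is one item of Good together with one item of Right. All Crises here are *Restricted*: proceeds from selling Right become available only in the next Market. Supply, entitlements and incomes stay constant. Buyers are myopic and take as much Good as their budgets allow.

There are two ways in the literature to credit the proceeds. In [4] they are cash, which is spent once. In the *measurable* Crises of [1] they permanently raise the amount that a buyer is willing to spend per Market. We treat both.

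### 1.2 Main Contributions

Suppose first that a budget consists of income plus the proceeds of the previous Market. The following lower bounds use buyers without income and hold for every sequence of prices common to all buyers.

* **The barrier at $1/2$ (Theorem 2).** Among buyers entitled to $N,N+1,\dots,2N$ items, someone has frustration at least $1/2$ infinitely often. A fixed level $\varphi<1/2$ can be maintained for at most $\ln N/\ln\frac{1-\varphi}{\varphi}+O_\varphi(1)$ consecutive Markets.
* **The long-run cost of indivisibility (Theorem 3).** Of two buyers entitled to $N$ and $N+1$ items, one has average frustration at least $(\ln\ln N+1-o(1))/\ln N$.

**Theorem 1** matches these bounds asymptotically, including the second-order term of the last one. It allows arbitrary incomes and assumes a large buyer who fixes the price of a Couple.

**Theorem 4** lets buyers also save their unspent change. It assumes a constant Couple price, of which sellers get at least a $2/N$ share, and allows small initial savings. The same asymptotic long-run bound holds, and no level below $1/3$ can be guaranteed forever.

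Finally, **Theorem 5** treats the cumulative budgets of measurable Crises at equal, exactly clearing prices. The bound $1/2$ of [1, Theorem 3] then improves to $1/\tau+3/\sqrt N$ in Market $\tau$, and an example shows that $1/\tau$ cannot be lowered.

## 2 Related Work

The mechanism and the notion of frustration originate in [2], and a double-sided version is studied numerically in [3]. The closest work is [1]. It bounds potential frustration by $1/2$, observes that this is tight at equal prices, and bounds actual frustration by $1/2$ in measurable Crises.

Sychrovský, Černý and Loebl [4] consider divisible Good and non-myopic traders. They construct an equilibrium with equal prices and show that it reduces long-run frustration by at least half relative to the free market. Our rule (S) below is their Equation (7), and our rule (K) follows their transition function. The two rules coincide for divisible items. We know of no earlier lower bound on frustration that covers unequal or time-varying prices.

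Oscillation caused by a one-period lag is the classical cobweb phenomenon [5]. In control theory, quantization is known to obstruct stabilization [6], and tracking logarithmic expansion is standard in data-rate theorems [7, 8]. Our proof of Theorem 3 borrows that viewpoint. Steering many systems with one input is the subject of ensemble control [9]. Unlike in [6–8], our controller has complete information, and the obstruction comes from deterministic rounding under shared prices.

## 3 Market Model

In every Market, buyer $b$ receives an integer number $R_b\ge N$ of items of Right, and the sellers offer $V=\sum_bR_b$ items of Good. The buyer has an *income* $m_b\ge0$ and is *passive* if $m_b=0$. Claims are assumed large enough never to limit a purchase. We write $y_+=\max\{y,0\}$ and $L=\ln N$.

**Definition 1 (Trading).** Market $\tau$ has a price $p_\tau>0$ of Good and a price $q_\tau\ge0$ of Right. For buyer $b$, the cost of $x$ items is
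$$\kappa_b^\tau(x)=p_\tau x+q_\tau(x-R_b)_+ .$$
With budget $W_b^\tau$, the buyer takes the largest affordable integer number $x_b^\tau$ of items and sells
$$n_b^\tau=(R_b-x_b^\tau)_+=\big(R_b-\lfloor W_b^\tau/p_\tau\rfloor\big)_+$$
items of Right. The Market *clears* if $\sum_bx_b^\tau=V$. The *frustration* of $b$ is $f_b^\tau=n_b^\tau/R_b$, and the *long-run frustration* is $\limsup_{T\to\infty}\frac1T\sum_{\tau\le T}f_b^\tau$.

**Definition 2 (Budget rules).** Budgets start at $W_b^1=m_b$ and follow one of three rules.

* **(S)** *Proceeds are spent once:* $W_b^{\tau+1}=m_b+q_\tau n_b^\tau$.
* **(K)** *Change is also kept:* $W_b^{\tau+1}=m_b+q_\tau n_b^\tau+W_b^\tau-\kappa_b^\tau(x_b^\tau)$.
* **(C)** *Budgets are cumulative,* as in a measurable Crisis: $W_b^{\tau+1}=W_b^\tau+q_\tau n_b^\tau$.

We use (K) only with $p_\tau+q_\tau=1$, and there we allow initial change, $W_b^1\in[m_b,m_b+1)$.

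Under (S), every passive buyer obeys
$$n_b^{\tau+1}=\big(R_b-\lfloor a_\tau n_b^\tau\rfloor\big)_+,\qquad a_\tau=q_\tau/p_{\tau+1}.\tag{1}$$
Theorems 2 and 3 use only (1). They therefore hold whoever the other traders are and however prices are formed.

For the upper bounds we need clearing prices. We obtain them from a buyer with unlimited Money, of the kind assumed in [1].

**Definition 3 (Anchored Crisis).** A Crisis is *anchored* if it has one additional buyer, the *anchor*, with unlimited Money and utility $x+y$ for $x$ items of Good and $y$ units of Money. The anchor's entitlement satisfies $R_0\ge N\sum_{b\ne0}(m_b+R_b+1)$.

If $p_\tau+q_\tau=1$, the anchor is indifferent among all quantities. Under (S) or (K), every other budget is at most $m_b+R_b+1$. The other buyers thus purchase at most $R_0/N$ items beyond their entitlements. Hence **all prices with $p_\tau+q_\tau=1$ clear an anchored Crisis**: the anchor takes the remaining items and has frustration at most $1/N$.

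## 4 Price Schedules for Reducing Frustration

Throughout this section $q_\tau=1-p_\tau$. Our main schedule repeats a cycle that brings all buyers near their fixed points, holds them there, and then erases the accumulated errors.

**Description of the cycle.** Fix $\pi\in(0,1/2)$ and an integer $h\ge1$. Choose $\beta\in(1/4,1)$ with
$$\frac{\beta}{\beta+1-\pi}=\frac{1-\beta}{2-\beta}+\beta\pi.\tag{2}$$
Such a $\beta$ exists by continuity. At $\beta=1/4$ the left side is at most $1/3$ and the right side exceeds $3/7$. At $\beta=1$ the left side exceeds $1/2$ and the right side is $\pi$. The cycle consists of $h+3$ Markets.

* **Alignment:** $p_1=1/(2-\beta)$ and $p_2=\beta/(\beta+1-\pi)$.
* **Holding:** $p_3=\dots=p_{h+2}=\pi$.
* **Reset:** $p_{h+3}=\pi/4$.

### 4.1 Analysis of the Schedules

**Theorem 1.** *For anchored Crises with all entitlements at least $N$, each of the following is achieved by a schedule of clearing prices that does not depend on individual incomes or entitlements. Asymptotics refer to $N\to\infty$.*

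1. *Under (S), every frustration is at most $\frac12+\frac1{2N}$ from the second Market on.*
2. *Under (S) or (K), for fixed $\varphi\in(0,1/2)$, every frustration is at most $\varphi$ during $(1-o(1))L/\ln\frac{1-\varphi}{\varphi}$ consecutive Markets.*
3. *Under (S) or (K), with all $p_\tau\ge1/(4L)$, every long-run frustration is at most*
$$\frac{1+\ln L}{L}+O\Big(\frac{\ln^2L}{L^2}\Big).$$

*Proof.* Fix a buyer other than the anchor. We drop the index $b$ and write time as a subscript.

For part 1, take $p_1=3/4$ and $p_\tau=1/2$ afterwards. Put $R'=R-\lfloor2m\rfloor$. We have $R-4m/3\le n_1\le R$ and $n_2=(R-\lfloor2m+n_1/2\rfloor)_+$. Therefore
$$R'-\lceil R/2\rceil\le n_2\le\lceil R/2\rceil .$$
For $\tau\ge2$ we have $n_{\tau+1}=(R'-n_\tau)_+$. This gives $n_3\le\lceil R/2\rceil$ and $n_{\tau+2}\le n_\tau$, proving part 1.

The other parts rest on the following lemma. Put $\lambda=(1-\pi)/\pi$ and $E=(10+h)\lambda^h/(\pi N)$.

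**Lemma 1.** *Suppose $E\le1/4$ and $W_1\in[m,m+1]$. Then $f_2\le2\pi+11/N$, and $f_\tau\le\pi+E$ during Holding. Moreover, $f_{h+3}=0$ and $W_{h+4}\in[m,m+1]$.*

*Proof.* Let $\lambda_\tau=q_\tau/p_\tau$, so that $\lambda_1=1-\beta$ and $\lambda_2=(1-\pi)/\beta<4$. Define the shortfall $s_\tau=(p_\tau R-W_\tau)_+$. Then $n_\tau=\lceil s_\tau/p_\tau\rceil$, and
$$0\le W_{\tau+1}-m-\lambda_\tau s_\tau\le1.\tag{3}$$
Indeed, if $s_\tau>0$, rounding contributes at most $q_\tau$ and change at most $p_\tau$. If $s_\tau=0$, only change contributes, and it is below the price $1$ of a Couple.

Compare this with the unrounded trajectory given by $\bar W_1=m$, $\bar s_\tau=(p_\tau R-\bar W_\tau)_+$ and $\bar W_{\tau+1}=m+\lambda_\tau\bar s_\tau$. Equation (2) says that $p_2=q_1+\beta\pi$. If $m\le p_1R$, then
$$p_2R-\bar W_2=p_2R-m-(1-\beta)(p_1R-m)=\beta(\pi R-m).$$
If $m>p_1R$, then $\bar s_2=0$, since $\pi\le p_1$ and $p_2=(1-\beta)p_1+\beta\pi\le p_1$. In both cases $\bar s_2=\beta(\pi R-m)_+$. By induction,
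$$\bar W_\tau=m+(1-\pi)(\pi R-m)_+\qquad(3\le\tau\le h+3),$$
and $\bar s_\tau=\pi(\pi R-m)_+$ during Holding.

By (3), the errors $e_\tau=|W_\tau-\bar W_\tau|$ satisfy $e_{\tau+1}\le\lambda_\tau e_\tau+1$. Thus $e_2\le2$, $e_3\le9$, and $e_{3+j}\le(9+j)\lambda^j\le\pi NE-1$ for $0\le j\le h$. Now
$$f_\tau\le\frac{\bar s_\tau+e_\tau}{p_\tau R}+\frac1R .$$
This gives the bound during Holding. It also gives the bound on $f_2$, because $p_2>1/5$ and $\beta/p_2\le2$.

Finally, $W_{h+3}\ge(1-\pi)\pi R-\pi N/4\ge\pi R/4$. The buyer affords the whole ration in the Reset, and (3) gives $W_{h+4}\in[m,m+1]$. ∎

For part 2, take $\pi=\varphi-1/L$ and $h=\lfloor(L-3\ln L)/\ln\lambda\rfloor$. Then $E=O(L^{-2})$, so $\pi+E\le\varphi$ for large $N$.

For part 3, take $\pi=1/L$ and $h=\lfloor L/\ln L\rfloor-5$. Then $\lambda^h\le N/L^5$, so $E\le L^{-3}$ for large $N$. Lemma 1 applies to every repetition of the cycle. The average frustration over a cycle is at most
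$$\frac{1+2/L+11/N+h(1/L+L^{-3})}{h+3}\le\frac{1}{L/\ln L-3}+\frac1L+O(L^{-3}),$$
which is the claimed bound. ∎

**Remark 1 (Divisible items).** Without rounding, a buyer starting from $W_1=m$ follows $\bar W_\tau$ exactly. Holding can then last forever, with frustration at most $\pi$ from the third Market on. The barriers of Section 5 are thus caused by indivisibility.

**Remark 2 (Sellers' revenue).** The schedule of part 3 gives sellers a small share of the Couple price. This need not mean low revenue. Under (S), replace the anchor by an ordinary buyer with income $m_0>0$, and let all other buyers be passive.

Keep the ratios $a_1,\dots,a_{h+2}$ of part 3. By (1), the total sales $Y_\tau$ of the passive buyers are unchanged. Suppose $R_0>a_\tau Y_\tau$ for $\tau\le h+2$. Set $p_{h+3}=m_0/R_0$, define backwards
$$q_\tau=a_\tau p_{\tau+1},\qquad p_\tau=\frac{m_0-q_\tau Y_\tau}{R_0+Y_\tau}\in(0,m_0/R_0],$$
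and take $q_{h+3}$ larger than all budgets. The buyer with income takes exactly $R_0+Y_\tau$ items. For large $N$, every passive buyer sells Right in each Market before the Reset, since $\bar s_\tau>e_\tau$ in Lemma 1. In the Reset nobody can afford extra Right. Hence every Market clears, and the revenue $p_\tau V$ tends to the entire income $m_0$ as $R_0\to\infty$.

## 5 Effect of Indivisibility on the Frustration of Buyers

### 5.1 Frustration in Individual Markets

**Theorem 2.** *Let a Crisis with rule (S) contain passive buyers with entitlements $N,N+1,\dots,2N$. For every sequence of prices, the following hold.*

1. *In any $2N^2+2$ consecutive Markets, one of these buyers has frustration at least $1/2$ at least once.*
2. *For $\varphi\in(0,1/2)$, their frustrations can all be at most $\varphi$ for no more than $L/\ln\frac{1-\varphi}{\varphi}+C_\varphi$ consecutive Markets, where $C_\varphi$ depends only on $\varphi$.*

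*Proof.* Index the buyers by their entitlements $R$. Consider consecutive Markets, renumbered $1,\dots,\ell$, in which $n_R^\tau<R/2$ for all $R$.

If $n_R^\tau=0$, then $n_R^{\tau+1}=R$. Hence $n_R^\tau>0$ for $\tau\le\ell-1$, and the positive part in (1) is inactive for $\tau\le\ell-2$. For these $\tau$,
$$a_\tau n_R^\tau\ge R-n_R^{\tau+1}>R/2>n_R^\tau,\tag{4}$$
so $a_\tau>1$. With $g_R^\tau=\lfloor(a_\tau-1)n_R^\tau\rfloor$, equation (1) becomes
$$n_R^\tau+n_R^{\tau+1}=R-g_R^\tau.\tag{5}$$
The left side is less than $R$, so $g_R^\tau\ge1$.

For $N\le R<2N$ define
$$d_R^\tau=n_{R+1}^\tau-n_R^\tau,\qquad u_R^\tau=\big|d_R^\tau-\tfrac12\big|,\qquad U_\tau=\sum_Ru_R^\tau .$$
All sales lie in $\{0,\dots,N-1\}$, so $u_R^\tau<N$ and $0<U_\tau<N^2$. Two lemmas show that this potential must grow.

**Lemma 2.** *For $\tau\le\ell-2$ we have $u_R^{\tau+1}=u_R^\tau+|g_{R+1}^\tau-g_R^\tau|$.*

*Proof.* Write $\delta=g_{R+1}^\tau-g_R^\tau$. By (5),
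$$d_R^{\tau+1}-\tfrac12=-\big(d_R^\tau-\tfrac12+\delta\big).$$
Since $a_\tau>1$, we have $\delta\ge0$ when $d_R^\tau\ge1$, and $\delta\le0$ when $d_R^\tau\le0$. Thus $\delta$ and $d_R^\tau-\frac12$ never have opposite signs. ∎

**Lemma 3.** *For $\tau\le\ell-3$ we have $U_{\tau+2}\ge U_\tau+1$.*

*Proof.* Otherwise, by Lemma 2 and integrality, neither $g_R^\tau$ nor $g_R^{\tau+1}$ depends on $R$. Let $g\ge1$ be the common value of $g_R^\tau$. Then
$$(a_\tau-1)n_{2N}^\tau<g+1\le2g\le2(a_\tau-1)n_N^\tau .$$
So $n_{2N}^\tau<2n_N^\tau$, and in the same way $n_{2N}^{\tau+1}<2n_N^{\tau+1}$. Adding these and using (5) gives $2N-g<2(N-g)$, a contradiction. ∎

If $\ell=2N^2+2$, Lemma 3 yields $U_{\ell-1}\ge U_1+N^2$, which is impossible. This proves part 1.

For part 2, put $A=(1-\varphi)/\varphi$. By part 1 we may assume $N\ge4/(A-1)$. The first inequality in (4) now gives $a_\tau\ge A$.

Let $G_\tau=n_{2N}^\tau-n_N^\tau$ and $H_\tau=g_{2N}^\tau-g_N^\tau$. Then $(A-1)|G_\tau|\le|H_\tau|+1$, and (5) gives $N=G_\tau+G_{\tau+1}+H_\tau$. Consequently, for $\tau\le\ell-3$,
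$$(A-1)N\le A\big(|H_\tau|+|H_{\tau+1}|\big)+2 .$$
By Lemma 2 and the triangle inequality,
$$U_{\tau+2}-U_\tau\ge|H_\tau|+|H_{\tau+1}|\ge\frac{A-1}{2A}N .$$

Set $u^*=\frac12+\frac1{A-1}$. The sum $U_\tau$ has $N$ terms. So, unless the run ends sooner, some $u_R^\tau$ reaches $u^*+1$ within $O_\varphi(1)$ Markets. From then on Lemma 2 gives
$$u_R^{\tau+1}\ge u_R^\tau+(A-1)\big(u_R^\tau-\tfrac12\big)-1,$$
that is, $u_R^{\tau+1}-u^*\ge A(u_R^\tau-u^*)$. As $u_R^\tau<N$, at most $L/\ln A$ such steps are possible. ∎

### 5.2 Long-Run Frustration

For $Q\ge2$ define
$$\gamma(Q)=\frac{1+\ln\Lambda}{\Lambda+24\ln\Lambda+82},\qquad\text{where }\Lambda=1+\ln Q .$$
Both $\gamma(2N+1)$ and $\gamma(4N)$ equal $\frac{1+\ln L}{L}+O\big(\frac{\ln^2L}{L^2}\big)$, the value in Theorem 1(3).

**Theorem 3.** *Let a Crisis with rule (S) contain passive buyers with entitlements $N$ and $N+1$. For every sequence of prices, one of them has long-run frustration at least $\gamma(2N+1)$.*

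*Proof.* We track the relative gap $r$ between the two buyers. A Market with small frustration $F$ multiplies this gap by about $1/F$, and only a Market with frustration near $1$ can shrink it substantially. The next lemma turns these two facts into the bound.

**Lemma 4.** *Let $F_\tau\in[0,1]$ and $r_\tau\in[1/Q,1]$ for $\tau\ge1$. Call $\tau\ge2$ calm if $F_{\tau-1},F_\tau,F_{\tau+1}\le1/8$. Suppose that*

*(i) $r_\tau\ge r_{\tau-1}(1-F_\tau)/8$ for all $\tau\ge2$, and*

*(ii) $F_\tau>0$ and $r_\tau\ge r_{\tau-1}(1-F_\tau-3F_{\tau-1})/F_\tau$ for all calm $\tau$.*

*Then $\liminf_{T\to\infty}\frac1T\sum_{\tau\le T}F_\tau\ge\gamma(Q)$.*

*Proof.* Put $v_\tau=\ln(r_\tau/r_{\tau-1})$. For $F\in[0,1]$,
$$\min\Big\{\ln Q,\ \ln\frac1{1-F}\Big\}\le\frac{F\ln Q}{1-1/Q}\le\Lambda F .$$
The first inequality follows from convexity when $F\le1-1/Q$ and is immediate otherwise. The second uses $\ln Q\le Q-1$. Combining (i) with $v_\tau\ge-\ln Q$ therefore gives
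$$v_\tau\ge-\ln8-\Lambda F_\tau .$$

For calm $\tau$, we use $\ln(1/F)\ge1+\ln\Lambda-\Lambda F$, together with $\ln(1-y)\ge-2y$ on $[0,1/2]$. Then (ii) gives
$$v_\tau\ge1+\ln\Lambda-(\Lambda+2)F_\tau-6F_{\tau-1}.$$
If $\tau$ is not calm, then $8(F_{\tau-1}+F_\tau+F_{\tau+1})>1$. Hence for every $\tau\ge2$,
$$v_\tau\ge1+\ln\Lambda-(\Lambda+2)F_\tau-6F_{\tau-1}-8\big(1+\ln(8\Lambda)\big)(F_{\tau-1}+F_\tau+F_{\tau+1}).$$
Sum over $2\le\tau\le T-1$. The left side telescopes to at most $\ln Q$. Since $32+24\ln8<82$,
$$\ln Q\ge(T-2)(1+\ln\Lambda)-(\Lambda+24\ln\Lambda+82)\sum_{\tau\le T}F_\tau .$$
Dividing by $T$ proves the lemma. ∎

Let $n_\tau$ and $n'_\tau$ be the sales of the buyers with entitlements $N$ and $N+1$. Put
$$Q=2N+1,\qquad Y_\tau=n_\tau+n'_\tau,\qquad d_\tau=n'_\tau-n_\tau,\qquad F_\tau=Y_\tau/Q .$$
Define $r_\tau=\max\{|d_\tau|/Y_\tau,\,1/Q\}$ if $Y_\tau>0$, and $r_\tau=1$ otherwise. Since $F_\tau$ is a fixed convex combination of the two frustrations, it suffices to verify (i) and (ii).

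If $n_\tau=0$ or $n'_\tau=0$, then $r_\tau=1$ and $F_{\tau+1}\ge1/3$. If $Y_{\tau-1}=0$, then $F_\tau=1$. In these cases (i) holds and $\tau$ is not calm.

Otherwise $F_\tau>0$. Writing $a=a_{\tau-1}$, equation (1) gives
$$aF_{\tau-1}\ge1-F_\tau,\qquad d_\tau=1-\lfloor an'_{\tau-1}\rfloor+\lfloor an_{\tau-1}\rfloor .$$
If $d_{\tau-1}=0$, then $r_{\tau-1}=1/Q$ and $d_\tau=1$. Thus $r_\tau=r_{\tau-1}/F_\tau$, which implies both conditions.

If $d_{\tau-1}\ne0$, then $r_{\tau-1}=|d_{\tau-1}|/Y_{\tau-1}$ and $|d_\tau|\ge a|d_{\tau-1}|-2$. Condition (i) follows from
$$r_\tau\ge\frac{\max\{|d_\tau|,1\}}{Q}\ge\frac{|d_\tau|+2}{3Q}\ge\frac{r_{\tau-1}aF_{\tau-1}}{3}\ge\frac{r_{\tau-1}(1-F_\tau)}{3}.$$
Condition (ii) follows from
$$r_\tau\ge\frac{(a-2)|d_{\tau-1}|}{Y_\tau}=r_{\tau-1}\frac{(a-2)F_{\tau-1}}{F_\tau}\ge r_{\tau-1}\frac{1-F_\tau-2F_{\tau-1}}{F_\tau}.$$
This completes the proof of Theorem 3. ∎

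### 5.3 Buyers Who Keep Their Change

Rule (S) leaves unspent change out of the next budget. One might hope that saving it makes the rounding errors cancel. The next theorem shows otherwise.

**Theorem 4.** *Consider rule (K) and any prices with $p_\tau+q_\tau=1$ and $p_\tau\ge2/N$.*

1. *Let $\varphi\in(0,1/3)$, and let $J\ge(1-\varphi)/(1-3\varphi)$ be an integer. Among $J$ passive buyers with entitlement $N$ and initial budgets $0,1/J,\dots,(J-1)/J$, one has frustration above $\varphi$ infinitely often.*
2. *Of two passive buyers with entitlement $N$ and initial budgets $0$ and $1/2$, one has long-run frustration at least $\gamma(4N)$.*

*Proof.* Each of these buyers satisfies three properties.

* (a) $W_{\tau+1}=W_\tau-x_\tau+q_\tau N$. In particular, differences of budgets are constant modulo $1$.
* (b) If $n_\tau\ge1$, then $x_\tau=\lfloor W_\tau/p_\tau\rfloor$ and $W_{\tau+1}\le q_\tau n_\tau+p_\tau\le n_\tau$.
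* (c) If $n_\tau=0$, then $W_{\tau+1}<1$. Hence $x_{\tau+1}<N/2$ and $f_{\tau+1}>1/2$.

By (b) and (c), budgets never exceed $N$.

*Part 1.* Suppose all frustrations are eventually at most $\varphi$. By (c), all sales are eventually positive. By (b), we then have $p_\tau(1-\varphi)N\le W_\tau\le\varphi N$. So $2p_\tau\le1-1/J$ for all large $\tau$.

In such a Market, index the buyers cyclically by $j$ in the order of their initial budgets. By (a), $W_{j+1}^\tau-W_j^\tau=k_j+1/J$ with integers $k_j$, and $\sum_jk_j=-1$. Put $d_j=x_{j+1}^\tau-x_j^\tau$, so that $\sum_jd_j=0$. In the next Market, $k_j$ becomes $k_j-d_j$.

If $k_j\ne0$, then $|k_j+1/J|\ge2p_\tau|k_j|$. Hence $d_j$ has the sign of $k_j$, and $|d_j|\ge2|k_j|$. It follows for every $j$ that $|k_j-d_j|\ge|k_j|$, with equality only if $d_j=2k_j$.

Equality cannot hold for all $j$, because $\sum_jd_j\ne2\sum_jk_j$. Thus the integer $\sum_j|k_j|$ increases in every Market, contradicting the boundedness of budgets.

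*Part 2.* Let $\Delta_\tau$ be the absolute difference of the two budgets and $\Sigma_\tau$ their sum. By (a), $\Delta_\tau\ge1/2$. Let $Y_\tau$ be the total sales. We apply Lemma 4 with
$$Q=4N,\qquad F_\tau=Y_\tau/(2N),\qquad r_\tau=\Delta_{\tau+1}/\Sigma_{\tau+1}.$$

If one buyer sells nothing in Market $\tau$, then (c) gives $r_\tau\ge\Delta_{\tau+1}/(2+\Delta_{\tau+1})\ge1/5$ and $F_{\tau+1}>1/4$. So (i) holds, and neither $\tau$ nor $\tau+1$ is calm.

Otherwise write $p=p_\tau$ and $q=q_\tau$. From (a), (b) and affordability,
$$\Delta_{\tau+1}\ge\frac qp\Delta_\tau-1,\qquad\Sigma_{\tau+1}\le qY_\tau+2p\le Y_\tau,\qquad\Sigma_\tau\ge2Np(1-F_\tau).$$
The last inequality gives $\Delta_\tau/p\ge2Nr_{\tau-1}(1-F_\tau)$. Hence
$$7\Delta_{\tau+1}\ge(\Delta_{\tau+1}+1)+2\ge(2Nq+2)\,r_{\tau-1}(1-F_\tau)\ge\Sigma_{\tau+1}\,r_{\tau-1}(1-F_\tau),$$
which proves (i).

If $\tau$ is calm, both buyers also sold Right in Market $\tau-1$, so $\Sigma_\tau\le Y_{\tau-1}$. Thus $p(1-F_\tau)\le F_{\tau-1}$, and in particular $p\le1/7$. Since $\Delta_\tau\ge1/2$, we have $\Delta_{\tau+1}\ge(1-3p)\Delta_\tau/p$. Therefore
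$$r_\tau\ge r_{\tau-1}\frac{(1-3p)(1-F_\tau)}{F_\tau}\ge r_{\tau-1}\frac{1-F_\tau-3F_{\tau-1}}{F_\tau},$$
which proves (ii). ∎

## 6 Effect of Cumulative Budgets on the Frustration of Buyers

We turn to rule (C) with $p_\tau=q_\tau$, the price ratio produced by the auction of [1]. To guarantee exact clearing, we now let a buyer decline a last item that would exactly exhaust the budget.

An *equal-price solution* thus consists of a price $p_\tau=q_\tau>0$ and integers $x_b^\tau\ge0$ with sum $V$ such that
$$\kappa_b^\tau(x_b^\tau)\le W_b^\tau\le\kappa_b^\tau(x_b^\tau+1)\qquad\text{for all }b.$$
One exists whenever some budget is positive: take as the price the $V$-th largest of the numbers $W_b^\tau/(x+(x-R_b)_+)$, over all buyers $b$ and integers $x\ge1$.

**Theorem 5.** *Under (C), let all entitlements be at least $N$ and let every Market end in an equal-price solution. Then every frustration in Market $\tau$ is at most $1/\tau+3/\sqrt N$. Conversely, for all $N$, $\tau$ and $\varepsilon>0$ there is such a Crisis with two buyers in which one necessarily has frustration at least $1/\tau-\varepsilon$ in Market $\tau$.*

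*Proof.* Let $F_\tau=\max_bf_b^\tau$ and $\psi(x)=x/(1+x)$.

**Lemma 5.** $F_{\tau+1}\le\psi(F_\tau)+3/N$.

*Proof.* Put $\rho=p_\tau/p_{\tau+1}$. Rule (C) gives $W_b^{\tau+1}\ge p_\tau R_b$ for every $b$. A buyer frustrated in Market $\tau+1$ therefore has $x_b^{\tau+1}+1\ge\rho R_b$. Hence
$$F_{\tau+1}\le(1-\rho+1/N)_+.\tag{6}$$
If $\rho\ge N/(N+2)$, this is at most $3/N$. So assume $\rho<N/(N+2)$, which implies $\rho(R_b+2)<R_b$ for all $b$.

Let $y_b^\tau=(x_b^\tau-R_b)_+$, and let $P$ be the set of buyers frustrated in Market $\tau$. Every buyer has $W_b^{\tau+1}\le p_\tau(R_b+2y_b^\tau+2)$, and those in $P$ have $W_b^{\tau+1}\le p_\tau(R_b+1)$. If $y_b^{\tau+1}>0$, then
$$R_b+2y_b^{\tau+1}\le\rho(R_b+2y_b^\tau+2)<R_b+2\rho y_b^\tau .$$
So $y_b^{\tau+1}\le\rho y_b^\tau$ for all $b$. Clearing means that $\sum_by_b=\sum_bn_b$ in each Market, and thus
$$\sum_bn_b^{\tau+1}\le\rho\sum_bn_b^\tau\le\rho F_\tau\sum_{b\in P}R_b .$$

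Some buyer has $y_b^\tau=0$, and this buyer cannot afford $R_b$ items in Market $\tau+1$. The left side is therefore positive, so $P\neq\emptyset$. Each $b\in P$ has $n_b^{\tau+1}\ge R_b-\rho(R_b+1)$. Summing over $P$ gives $1-\rho(1+1/N)\le\rho F_\tau$. Hence $\rho\ge1/(1+F_\tau)-1/N$, and (6) completes the proof. ∎

Put $\eta=3/\sqrt N$. We may assume $\eta\le1$, and then $\psi(\eta)\le\eta-\eta^2/2\le\eta-3/N$. The function $\psi$ is increasing and subadditive, and $\psi(1/\tau)=1/(\tau+1)$. Starting from $F_1\le1$, Lemma 5 gives $F_\tau\le1/\tau+\eta$ by induction.

For the converse, take one buyer with entitlement $N$ and income $2R$, and one passive buyer with entitlement $R$. Let $W_\tau$ and $n_\tau$ refer to the passive buyer, and let $R\to\infty$. We show by induction on $\tau$ that the first buyer's budget stays $2R$ and that $W_\tau/R\to\tau-1$. Both hold for $\tau=1$.

For large $R$ we have $n_\tau>0$. Otherwise the first buyer would get at most $N$ items, giving $W_\tau/R\ge p_\tau\ge2R/(N+2)$. So the first buyer gets $N+n_\tau$ items and sells no Right, and
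$$p_\tau(R-n_\tau)\le W_\tau\le p_\tau(R-n_\tau+1),\qquad p_\tau(N/2+n_\tau)\le R\le p_\tau(N/2+n_\tau+1).$$
Adding the two chains shows that $p_\tau\to\tau$. The second chain then gives $n_\tau/R\to1/\tau$, the claimed frustration. Finally, $W_{\tau+1}/R=(W_\tau+p_\tau n_\tau)/R\to\tau$, which closes the induction. ∎

## 7 Conclusion

How far the bound $1/2$ can be improved depends on how proceeds are credited. With cumulative budgets and equal clearing prices, the worst case in Market $\tau$ is $1/\tau$, up to an error that vanishes with $N$. Under rule (S), no common prices guarantee frustration below $1/2$ in all late Markets. Averaging over time helps, but the optimal guarantee for anchored Crises is only $(\ln\ln N+1+o(1))/\ln N$.

The lower bounds concern myopic buyers facing common per-item prices, and do not cover individual subsidies or strategic saving. We leave open whether the constant $1/3$ in Theorem 4 can be raised to $1/2$, and whether the long-run bound is attainable for arbitrary incomes without an anchor.
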